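# A perturbed Weiszfeld algorithm for the global solution of the location problem with Gaussian cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian cost, locating one facility among $m$ weighted points of $\mathbb R^d$ is the nonconvex problem of finding the highest mode of a Gaussian kernel density estimate. We add noise, restarts and a final algebraic step to the Weiszfeld iteration. The resulting randomized algorithm attains the maximum density to relative error $\varepsilon$, in every dimension, in time $(\log(m/\varepsilon))^{O(\log m)}$ times a polynomial in the input length. For $\varepsilon=1/m$ this is $m^{O(\log\log m)}$, and the order of the exponent is optimal under the randomized exponential time hypothesis. For each fixed $\gamma>0$, an approximation factor $m^\gamma$ is attainable in randomized polynomial time. Under the gap version of the hypothesis, a factor $m^{o(1)}$ is not.

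## 1. Introduction and main results

The guarantees of global optimality for the Weiszfeld algorithm rest on convexity of the cost. We give such a guarantee for the Gaussian cost, which is not convex, together with conditional lower bounds that match it at inverse-polynomial accuracy. Section 2 contains the proofs and Sect. 3 two extensions.

**The location problem with Gaussian cost:** Let $x_1,\dots,x_m\in\mathbb R^d$, $m\ge2$, have weights $\eta_i>0$, and write $d_i(y)=\|y-x_i\|$. We wish to minimize

$$C(y)=\sum_i\eta_i\{1-e^{-d_i^2(y)/2}\}=\sum_i\eta_i-f(y),\qquad f(y)=\sum_i\eta_i\,e^{-d_i^2(y)/2}.\tag{1}$$

Up to normalization, $f$ is a Gaussian kernel density estimate. Let $M$ be any global maximizer of $f$. We measure the error of $y$ by

$$\operatorname{err}(y)=\log f(M)-\log f(y).\tag{2}$$

Thus $\operatorname{err}(y)\le\varepsilon$ means $f(y)\ge e^{-\varepsilon}\max f$. In statements about running time, the data are rational, $L$ is their binary length, and we count bit operations. Randomized algorithms must succeed with probability at least $2/3$. Logarithms are natural.

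**The Weiszfeld algorithm:** The convergence of Weiszfeld's (1937) iteration for sums of distances was analyzed by Kuhn (1973). Vardi and Zhang (2001) repaired the iteration at the data points and extended it to more general costs. Their descent theorem applies to (1), whose terms are concave in the squared distances. Their optimality theorem also needs convexity in the distances, and so does not apply. Away from the data points their mapping is

$$T(y)=\sum_i w_i(y)x_i,\qquad w_i(y)=\eta_i\,e^{-d_i^2(y)/2}/f(y),\tag{3}$$

and we use this formula for all $y$. It is the mean shift mapping of Fukunaga and Hostetler (1975). Its iterates converge to a stationary point (see Yamasaki and Tanaka, 2023), which need not be optimal.

The sum of distances can be minimized to high accuracy in nearly linear time (Cohen et al., 2016). Much less is known for (1). The best guarantees we know in high dimension are those of Lee et al. (2021) and Luo, Musco and Widdershoven (2023). They use dimension reduction, and their running times have powers of $\log m$ and of $1/\varepsilon$ in the exponent. Trying all averages of $O(\varepsilon^{-1}\log m)$ data points is another method, with running time $L^{O(1)}m^{O(\varepsilon^{-1}\log m)}$. Luo et al. proved NP-hardness for the box kernel and asked about hardness for the Gaussian kernel.

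**The perturbed algorithm:** Choose $y_0$ uniformly among the data points. With independent standard normal vectors $g_0,g_1,\dots$ in $\mathbb R^d$, set

$$y_{k+1}=T(y_k+\sigma_kg_k),\qquad \sigma_k=2^{-k}/6.\tag{4}$$

**Localization theorem:** *For all data, every global maximizer $M$ and every $k\ge0$,*

$$P\big\{\|y_k-M\|\le2^{-k}\sqrt{2\log m}\big\}\ \ge\ m^{-1-74k}.\tag{5}$$

*On this event, $\operatorname{err}(y_k)\le4^{-k}\log m$.*

Each halving of the distance to the global optimum therefore costs only a polynomial factor in the number of restarts, whatever the dimension. After $O(\log\log(m/\varepsilon))$ halvings, an algebraic step can finish the computation.

**Running time theorem:** *For $0<\varepsilon\le1/2$ and $0<\gamma\le1$, randomized algorithms attain*

$$\operatorname{err}(y)\le\varepsilon\quad\text{in time}\quad L^{O(1)}\{\log(m/\varepsilon)\}^{O(\log m)},\tag{6}$$

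$$\operatorname{err}(y)\le\gamma\log m\quad\text{in time}\quad L^{O(1)}m^{O(\log(2/\gamma))}.\tag{7}$$

*All implied constants are absolute.*

By (6), even the error $2^{-L}$ is attainable in quasi-polynomial time. That approximation problem is therefore not NP-hard, unless NP has randomized quasi-polynomial algorithms. It is nevertheless not solvable in polynomial time under standard hypotheses.

**Two hypotheses:** By *ETH* we mean the randomized exponential time hypothesis in the following form. There are constants $c>0$ and $\Delta$ such that no randomized algorithm decides satisfiability in time $O(2^{cN})$ for 3-CNF formulas with $N$ variables, each occurring in at most $\Delta$ clauses.

*Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts, for some $0<\delta\le1$, the same bound for distinguishing satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses. Bounding the occurrences is a standard normalization (Impagliazzo, Paturi and Zane, 2001; Papadimitriou and Yannakakis, 1991).

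**Lower bound theorem:** *The following hold for randomized algorithms, even when all $\eta_i=1$ and $d=O(\log m)$. Under ETH, for each fixed $\alpha>0$,*

$$\text{error }\exp\{-(\log m)^\alpha\}\text{ is not attainable in time }L^{O(1)}m^{o(\log\log m)}.\tag{8}$$

*Under Gap-ETH,*

$$\text{no error }\varepsilon(m)=o(\log m)\text{ is attainable in time }L^{O(1)},\tag{9}$$

$$\text{no constant error is attainable in time }L^{O(1)}m^{o(\log\log\log m)}.\tag{10}$$

Statements (6) and (8) determine the order $\log\log m$ of the exponent for every error $\exp\{-(\log m)^\alpha\}$, including $1/m$. Statements (7) and (9) locate the limit of polynomial-time approximation. For constant error, a gap remains between $\log\log\log m$ in (10) and $\log\log m$ in (6). We have not optimized constants, and we make no claim about other kernels or about practical running times.

Several tools below are borrowed:

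- Shifting a Gaussian measure, as in the proof of (5), comes from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).
- Inequality (15) uses the duality between subgaussian moments and entropy (Bobkov and Götze, 1999).
- Lee et al. (2021) already used a mean shift step, and polynomial inequalities in low dimension, for this problem.
- The lower bounds use the familiar grouping of Boolean variables into blocks (compare Lokshtanov, Marx and Saurabh, 2018) and the Hilbert space bound for sampled kernel means (see Lopez-Paz et al., 2015).

## 2. Proofs of (5)–(10)

The upper bounds rest on one estimate. If $g$ is standard normal in $\mathbb R^d$, then

$$E\|T(M+\sigma g)-M\|^2\le8\sigma^2\log m,\qquad 0\le\sigma\le1/2.\tag{11}$$

The noise has mean square $\sigma^2d$. At a global optimum, one Weiszfeld step thus removes all but $O(\log m)$ dimensions' worth of it. We first deduce (5) from (11) and then prove (11).

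Since $f(M)\ge f(x_i)\ge\eta_i$ for every $i$,

$$\sum_i\eta_i\le m f(M).\tag{12}$$

Let $X$ take the value $x_i-M$ with probability $w_i(M)$, and put $\Lambda(h)=\log Ee^{\langle X,h\rangle}$. Expanding the squares in (1) gives

$$\log f(M+h)=\log f(M)+\Lambda(h)-\|h\|^2/2,\qquad T(M+h)=M+\nabla\Lambda(h).$$

The function $\Lambda$ is convex, and $\Lambda(0)=0$. Since $M$ is stationary, $\nabla\Lambda(0)=0$. Together with the global optimality of $M$, this yields

$$0\le\Lambda(h)\le\|h\|^2/2\quad\text{for all }h,\qquad \operatorname{err}(y)\le\|y-M\|^2/2\quad\text{for all }y.\tag{13}$$

Also, by (12),

$$Ee^{\|X\|^2/2}=\sum_i\eta_i/f(M)\le m.\tag{14}$$

**Proof of (5):** Put $r_k=2^{-k}\sqrt{2\log m}$. By (14), some data point lies within $r_0$ of $M$. Hence $\|y_0-M\|\le r_0$ with probability at least $1/m$.

Let $A_k=\{z:\|T(z)-M\|\le r_{k+1}\}$. Markov's inequality and (11) give

$$P\{M+\sigma_kg\in A_k\}\ge1-\frac{8\sigma_k^2\log m}{r_{k+1}^2}=\frac59.$$

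Suppose that $\|y-M\|\le r_k$. The likelihood ratio of $N(M,\sigma_k^2I)$ to $N(y,\sigma_k^2I)$ has, under the latter law, second moment

$$\exp(\|y-M\|^2/\sigma_k^2)\le m^{72}.$$

By the Cauchy–Schwarz inequality,

$$P\{y+\sigma_kg\in A_k\}\ge(5/9)^2m^{-72}\ge m^{-74}.$$

Induction on $k$ proves (5). The bound on the error follows from (13).

**Proof of (11):** Fix $h$ and let $u=\nabla\Lambda(h)$. The tangent inequality for $\Lambda$ at $h$, evaluated at $u$ and at $2h$, gives

$$\|u\|^2/2\ge\Lambda(u)\ge\Lambda(h)+\|u\|^2-\langle u,h\rangle,\qquad \Lambda(2h)\ge\Lambda(h)+\langle u,h\rangle.$$

The first inequality here is (13). It follows that

$$\|u\|^2/2\le\langle u,h\rangle-\Lambda(h)\le\Lambda(2h)-2\Lambda(h)\le\Lambda(2h).\tag{15}$$

Take $h=\sigma g$. Apply Jensen's inequality to the logarithm and then to the concave power $t^{4\sigma^2}$, and use (14):

$$E\Lambda(2\sigma g)\le\log Ee^{2\sigma^2\|X\|^2}\le4\sigma^2\log Ee^{\|X\|^2/2}\le4\sigma^2\log m.$$

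With (15), this proves (11).

**Proof of (7):** The Jacobian of $T$ is the covariance matrix of the data under the weights $w_i(y)$. So $T$ is Lipschitz with constant $2^{O(L)}$. If the normal variables and the values of $T$ are computed to a number of bits polynomial in $k$ and $L$, the computed $y_k$ stays within $r_k$ of the exact one.

By (5), for $k\ge1$, a list of $m^{O(k)}$ independent runs contains a point within $2r_k$ of $M$ with probability at least $9/10$. That point has error at most $4^{1-k}\log m$. Choose $k=O(\log(2/\gamma))$ with $4^{1-k}\le\gamma/2$. Evaluate $\log f$ on the list to within $(\gamma/4)\log m$, and return the best point.

**Proof of (6):** Put

$$B=\log(m/\varepsilon)\ge\log4,\qquad R=\lceil c_0\sqrt B\,\rceil,\qquad r=R^{-5},\qquad s=R^{-3}/100,$$

where $c_0$ is a sufficiently large absolute constant. We shall prove the following claim.

$$\text{Given }y\text{ with }\|y-M\|\le r,\text{ a point of error }\le\varepsilon/2\text{ can be found in time }L^{O(1)}B^{O(\log m)}.\tag{16}$$

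This suffices. We have $2r_k\le r$ for some $k=O(\log B)$, and then the list above has $m^{O(k)}=B^{O(\log m)}$ members. Apply (16) to each member, abandoning any run that fails or exceeds its time bound. Compare the results by evaluating $\log f$ to within $\varepsilon/4$.

To prove (16), translate so that $y=0$. We proceed in three steps.

*Removing distant points.* Let $\tilde f\le f$ be the part of the sum in (1) with $\|x_i\|\le R$, and put $\tau=\min(\varepsilon,r^2)/100$. For $\|z\|\le1$, inequality (12) and the choice of $c_0$ give

$$f(z)-\tilde f(z)\le m f(M)e^{-(R-1)^2/2}\le\tau f(M).$$

With (13), we obtain

$$\log\tilde f(M)\ge\log f(M)-2\tau,\qquad \log\tilde f(0)\ge\log f(M)-r^2.\tag{17}$$

Let $Z$ take each retained value $x_i$ with probability $\eta_ie^{-\|x_i\|^2/2}/\tilde f(0)$. Set $K(z)=\log Ee^{\langle Z,z\rangle}$ and $\Sigma=EZZ^{\mathsf T}$. Then

$$\log\tilde f(z)=\log\tilde f(0)+K(z)-\|z\|^2/2.$$

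At $z=EZ$, Jensen's inequality gives $K(z)\ge\|z\|^2$. Since $\tilde f(z)\le f(M)$, (17) implies $\|EZ\|\le2r$. Moreover, by (12) and (17),

$$\operatorname{tr}\Sigma\le2\log Ee^{\|Z\|^2/2}\le2(\log m+r^2)\le3\log m.$$

At most $12\log m$ eigenvalues of $\Sigma$ therefore exceed $1/4$. An approximate eigendecomposition gives, in polynomial time, a subspace $U$ of dimension $n\le12\log m$ such that $\|\Pi\Sigma\|\le1/3$. Here $\Pi$ is the orthogonal projection onto $V=U^\perp$. The margin between $1/4$ and $1/3$ lets us take $U$ with a rational orthonormal basis.

*Eliminating the directions in $V$.* Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and keep the Hermitian norm. For complex $\|z\|\le s$ we have $|\langle Z,z\rangle|\le Rs\le1/100$. So $K$ is holomorphic there, and

$$\omega=e^{\langle Z,z\rangle}/Ee^{\langle Z,z\rangle}\quad\text{satisfies}\quad|\omega-1|\le3Rs.$$

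Now $\nabla K=E\omega Z$ and $\nabla^2K=E\omega ZZ^{\mathsf T}-\nabla K\nabla K^{\mathsf T}$. Consequently

$$\|\nabla K\|\le2r+3R^2s\le\tfrac1{10},\qquad\|\nabla^2K-\Sigma\|\le3R^3s+\tfrac1{100}=\tfrac1{25}.$$

In particular, $\|\Pi\nabla^2K\|\le1/2$ throughout this ball.

Let $u$ lie in the complexification of $U$, with $\|u\|<s/4$. For $v$ in the complexification of $V$, consider the partial Weiszfeld step

$$v\mapsto\Pi\nabla K(u+v),\qquad\|v\|\le s/2.\tag{18}$$

Its values have norm at most $2r+3s/8\le s/2$, and it is a contraction with ratio $1/2$. Its fixed point $v(u)$ is holomorphic in $u$, being a uniform limit of holomorphic iterates. Hence

$$G(u)=K(u+v(u))-\tfrac12\langle u+v(u),u+v(u)\rangle$$

is holomorphic for $\|u\|<s/4$, and $|G|\le1$ there.

For real $u$, the point $v(u)$ is real. The function $v\mapsto\log\tilde f(u+v)$ is strictly concave on the real ball $\|v\|\le s/2$ of $V$, and its gradient vanishes at $v(u)$. So $v(u)$ maximizes it on that ball. If $u_*$ is the projection of $M$ onto $U$, it follows that

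$$\log\tilde f(0)+G(u_*)\ge\log\tilde f(M).\tag{19}$$

In the chosen basis of $U$, the point $u_*$ lies in the cube $Q=[-r,r]^n$.

*Maximizing over $Q$.* Interpolate $G$ on $Q$ at $D=\lceil c_1B^2\rceil$ Chebyshev nodes in each coordinate, where $c_1$ is a large absolute constant. Let $I_j$ denote interpolation in coordinate $j$.

The choice of $c_0$ ensures $(\sqrt n+10)r<s/4$. Cauchy's estimate on discs of radius $10r$ and the interpolation remainder formula then give

$$|G-I_jG|\le(2r)^D(10r)^{-D}=5^{-D}\quad\text{on }Q.$$

Each $I_j$ has norm at most $D$ in the supremum norm. Telescoping yields

$$|G-I_1\cdots I_nG|\le nD^n5^{-D}\le\varepsilon/16,$$

because $n\le12B$ and $\log(1/\varepsilon)\le B$.

Each of the $D^n$ values of $G$ can be computed to $B^{O(1)}$ bits by iterating (18). We thus obtain a polynomial $P$ of degree at most $nD$, with rational coefficients of length $B^{O(1)}$, such that $|P-G|\le\varepsilon/8$ on $Q$.

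We use the following result of Renegar (1992). Real solvability of $t$ polynomial inequalities of degree at most $D'$ in $n$ variables can be decided in $(tD')^{O(n)}$ bit operations, times a polynomial in the coefficient length. The gradient of $P$ on $Q$ is bounded by $\exp(B^{O(1)})$. So $B^{O(1)}$ bisections, first of the value and then of the coordinates, produce $u\in Q$ with $P(u)\ge\max_QP-\varepsilon/8$. This takes time $B^{O(\log m)}$.

Then $G(u)\ge G(u_*)-3\varepsilon/8$. By (17), (19) and $f\ge\tilde f$,

$$\operatorname{err}(u+v(u))\le3\varepsilon/8+2\tau.$$

A sufficiently accurate rational approximation of $u+v(u)$ has error at most $\varepsilon/2$. This proves (16), and hence (6).

**A construction for the lower bounds:** We show that $e^{O(d)}$ points suffice to reproduce a prescribed trigonometric polynomial in $\log f$.

Let $P_1,\dots,P_J$ be real trigonometric polynomials on $\mathbb R^d$ with $|P_j|\le A$. Assume that they can be divided into $\chi$ classes, such that the members of each class depend on disjoint sets of coordinates. Put

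$$S_j(y)=EP_j(y+g),\qquad S=\sum_jS_j,$$

and let $a>0$ satisfy $aJA\le d$. We claim that for large $d$ there are $m=\lceil e^{24d}\rceil$ rational points with unit weights, and a number $\lambda>0$, such that

$$\begin{aligned}\log\{\lambda f(y)\}&\le-aS(y)+a^2J\chi A^2/2+e^{-5d},&&y\in\mathbb R^d,\\ \log\{\lambda f(y)\}&\ge-aS(y)-e^{-5d},&&y\in[0,2\pi]^d.\end{aligned}\tag{20}$$

The points have coordinates of $O(d)$ bits. They can be found, with probability at least $4/5$, using $e^{O(d)}$ evaluations of the $P_j$.

To see this, put $\psi=\exp(-a\sum_jP_j)$ and $H(y)=E\psi(y+g)$. Both lie between $e^{-d}$ and $e^d$. Jensen's inequality gives $\log H\ge-aS$. In the other direction, use Hölder's inequality across the classes, independence within each class, and Hoeffding's lemma:

$$\log H(y)\le\frac1\chi\sum_j\log Ee^{-a\chi P_j(y+g)}\le-aS(y)+a^2J\chi A^2/2.\tag{21}$$

Let $\Omega$ be the ball of radius $12\sqrt d$ about the origin, and put $H_\Omega(y)=E(\psi1_\Omega)(y+g)\le H(y)$. For $y\in[0,2\pi]^d$, the event $y+g\notin\Omega$ implies $\|g\|>5\sqrt d$, which has probability at most $e^{-8d}$. Thus $H-H_\Omega\le e^{-7d}$ on that cube.

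Draw $x_1,\dots,x_m$ independently from the density proportional to $\psi1_\Omega$, and define $\lambda$ by

$$\lambda m=(2\pi)^{-d/2}\int_\Omega\psi.$$

Then $E\lambda f(y)=H_\Omega(y)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $\lambda m\le(12e^{3/2})^d\le e^{4d}$.

The Gaussian kernel is positive definite. Hence $e^{-\|x-y\|^2/2}=\langle\Phi(x),\Phi(y)\rangle$ for unit vectors $\Phi(x)$ in a Hilbert space, and

$$E\sup_y|\lambda f(y)-H_\Omega(y)|\le\lambda m\,E\Big\|\frac1m\sum_i\Phi(x_i)-E\Phi(x_1)\Big\|\le\frac{\lambda m}{\sqrt m}\le e^{-8d}.$$

With probability at least $9/10$, the supremum is at most $10e^{-8d}$. The kernel is 1-Lipschitz, so rounding each point to within $e^{-12d}$ adds at most $e^{-8d}$. Since $H\ge e^{-d}$, these estimates, (21) and $\log H\ge-aS$ imply (20).

The sampling is done by rejection from the uniform distribution on $\Omega$, with acceptance probability $e^{-d}\psi\ge e^{-2d}$. Working to a number of bits polynomial in $d$ and limiting the number of trials lowers the success probability by less than $1/10$. This proves the claim.

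**Proof of (8)–(10):** Take a formula as in the hypotheses, with $J\le\Delta N$ clauses. We must distinguish satisfiability from the case in which every assignment violates at least $\Gamma$ clauses. Here $\Gamma=1$ for ETH and $\Gamma=\delta N$ for Gap-ETH.

Divide the variables into $d=\lceil N/b\rceil$ blocks of size at most $b$, padding the last block. Identify the assignments of a block with $0,\dots,q-1$, where $q=2^b$. For real $t$ define the Fejér weights

$$p_\nu(t)=q^{-2}\Big|\sum_{k=0}^{q-1}e^{\mathrm ik(t-2\pi\nu/q)}\Big|^2,\qquad\nu=0,\dots,q-1.$$

They are nonnegative and sum to one, and $p_\nu(2\pi\nu/q)=1$. Each has degree less than $q$, and the moduli of its Fourier coefficients sum to one.

Given $y\in\mathbb R^d$, assign the blocks independently, each according to the weights at its own coordinate of $y$. Let $S_j(y)$ be the probability that clause $j$ is violated, and let $S=\sum_jS_j$. If the formula is satisfiable, $S$ vanishes at some point of $[0,2\pi]^d$. In the other case, $S\ge\Gamma$ everywhere.

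Each $S_j$ depends on at most three coordinates, and the moduli of its Fourier coefficients sum to at most $q^3$. Obtain $P_j$ by multiplying the coefficient at each frequency $\xi$ by $e^{\|\xi\|^2/2}$. Then

$$EP_j(y+g)=S_j(y),\qquad|P_j|\le q^3e^{3q^2/2}\le A:=e^{3q^2}.$$

A clause shares a block with fewer than $3b\Delta$ other clauses. Greedy coloring therefore gives $\chi=3b\Delta$ classes of the required kind. Set

$$a=\frac{\Gamma}{2\Delta N\chi A^2},\qquad\kappa=a\Gamma=\frac{\Gamma^2e^{-6q^2}}{6\Delta^2Nb}.\tag{22}$$

Then $aJA\le N/b\le d$ and $a^2J\chi A^2/2\le\kappa/4$. Every choice of $b$ below has $q\le N^{1/3}$ and $\kappa\ge e^{-d}$ for large $N$. In particular, the instance in (20) is constructed in time $e^{O(d)}$ and has $L=e^{O(d)}$.

Suppose that the formula is satisfiable, that (20) holds, and that $\operatorname{err}(y)\le\kappa/4$. The two inequalities in (20) give

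$$-\kappa/4-e^{-5d}\le\log\{\lambda f(y)\}\le-aS(y)+\kappa/4+e^{-5d}.$$

Hence $S(y)\le3\Gamma/4$ for large $N$. Evaluating $S(y)$ to within $\Gamma/10$ thus separates the two cases. The test never accepts a formula of the second kind, and a constant number of repetitions gives success probability $2/3$.

It remains to choose $b$. Recall that $\log m=\Theta(d)=\Theta(N/b)$.

For (8), we may assume $\alpha\le1$. Let $q$ be the largest power of two not exceeding $N^{\alpha/3}$. Then $b=\Theta(\log N)=\Theta(\log\log m)$. By (22), $\kappa\ge\exp\{-O(N^{2\alpha/3})\}$, so $\kappa/4\ge\exp\{-(\log m)^\alpha\}$ for large $N$. A running time $L^{O(1)}m^{o(\log\log m)}$ would be $2^{o(N)}$, contrary to ETH.

For (9), let $b$ be constant. With $\Gamma=\delta N$, (22) shows that $\kappa/4$ is at least a positive constant times $\log m$. A polynomial-time algorithm with error $o(\log m)$ would then separate the two cases in time $2^{O(N/b)}$, with an implied constant independent of $b$. For large $b$ this contradicts Gap-ETH.

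For (10), let $q$ be the largest power of two not exceeding $(\log N)^{1/3}$. With $\Gamma=\delta N$, (22) gives $\kappa=N^{1-o(1)}\to\infty$, while $b=\Theta(\log\log\log m)$. A running time $L^{O(1)}m^{o(\log\log\log m)}$ would again be $2^{o(N)}$, contrary to Gap-ETH. This completes the proof of the lower bound theorem.

## 3. Extensions

The first extension replaces the number of points by the height of the mode, which matters for large samples. The second shows, without any complexity hypothesis, that the number of nearly optimal local solutions can be superpolynomial.

**The algorithm when the mode is high:** *Suppose that a number $0<\theta\le f(M)/\sum_i\eta_i$ is given. In (4), choose $y_0=x_i$ with probability proportional to $\eta_i$. Then (5)–(7) hold with $2/\theta$ in place of $m$. In particular, for $0<\varepsilon\le1/2$, error $\varepsilon$ is attained in time*

$$L^{O(1)}\{\log(2/(\theta\varepsilon))\}^{O(\log(2/\theta))}.\tag{23}$$

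For fixed $\theta$, this is polynomial in the input length and in $\log(1/\varepsilon)$, in every dimension.

**Many nearly optimal local solutions:** *There is an absolute constant $c>0$ such that, for infinitely many $m$, some instance with unit weights and $d=O(\log m)$ has*

$$\text{at least }m^{c\log\log m}\text{ local minimizers of }C,\text{ each with error at most }1/d.\tag{24}$$

**Proof of (23) and (24):** Apart from the cost of arithmetic on the data, which is covered by $L$, the proofs of (5)–(7) use $m$ in only two ways. One is inequality (12), which holds with $2/\theta$ by assumption. The other is the probability of a good starting point.

Under the new starting rule, the variable $e^{-\|y_0-M\|^2/2}$ lies in $[0,1]$ and has mean at least $\theta$. It is therefore at least $\theta/2$ with probability at least $\theta/2$. Equivalently,

$$P\big\{\|y_0-M\|\le\sqrt{2\log(2/\theta)}\big\}\ge\theta/2.$$

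This is the required starting estimate, and (23) follows.

For (24), let $q=\lfloor\sqrt d\rfloor$ and write $y^{(j)}$ for the $j$th coordinate of $y$. Apply (20) with

$$P_j(y)=1-e^{q^2/2}\cos(qy^{(j)}),\qquad J=d,\qquad\chi=1,\qquad A=2e^{q^2/2},\qquad a=\frac1{dA^2}.$$

Then $S(y)=\sum_j\{1-\cos(qy^{(j)})\}$ and $a^2J\chi A^2/2=a/2$. Also $e^{-5d}\le a/4$ for large $d$.

Consider the $q^d$ cubes of half-side $\pi/q$ centered at the points $2\pi\nu/q$, $\nu\in\{0,\dots,q-1\}^d$. Their interiors are disjoint. We have $S=0$ at each center and $S\ge2$ on each boundary. By (20), $\log(\lambda f)$ is at least $-a/4$ at the centers, at most $-5a/4$ on the boundaries, and at most $3a/4$ everywhere.

Each cube therefore contains an interior local maximizer of $f$ with error at most $a\le1/d$. Since $m=\lceil e^{24d}\rceil$, we have $q^d\ge m^{c\log\log m}$ for large $d$, which proves (24).
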